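# The Number of Variables in Strong Formulations of Robust 0–1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many variables a linear program needs in order to solve a 0–1 problem with budget uncertainty in the objective. If the nominal problem has an integral relaxation in $n$ variables, Atamtürk's disjunctive formulation uses $(n+1)(n+2)$ variables. We show that this count is asymptotically optimal in the worst case. There are integral relaxations with $O(n^{5/4})$ constraints, and weighted budgets, for which every linear program that is exact for all nominal costs has $(1-o(1))n^2$ variables or more than $2^{n^{\delta/\ln\ln n}}$ inequalities, where $\delta>0$ is a constant. Under a limit of the same form, $n^{2-\epsilon}$ variables are needed for some problems with a cardinality budget, and for some shortest path problems with a weighted budget. We also show that, for any distinct positive deviations, the convex hull of the constraints that model robustness needs $\Omega(n)$ additional variables, even if $2^{n^{1-\epsilon}}$ inequalities are allowed.

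**Key words.** Robust optimization – Polyhedra – Extended formulations – Lower bounds

## 1. Introduction

Budget uncertainty in the objective preserves the polynomial solvability of 0–1 problems [3], but the usual mixed-integer model has a weak linear programming (LP) relaxation. Atamtürk [1] gives formulations that remove this weakness at the price of many new variables or constraints. See [4, 5] for later formulations and valid inequalities, and [9] for a reduction in the number of subproblems under a cardinality budget. Lower bounds for extended formulations usually count inequalities [8, 14]. This paper counts variables, as do Conforti, Di Summa and Faenza [7].

### 1.1. Problem description

Let $\mathcal F\subseteq\{0,1\}^n$ be the feasible set of the nominal problem. Given costs $a\in\mathbb R^n$, weights $b\ge0$, deviations $d\ge0$ and a budget $h>0$, the robust problem of [1] is

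$$\text{(RP)}\qquad \min\{a'x+b'y+hz:\ x\in\mathcal F,\ (x,y,z)\in\mathcal R\},$$

where

$$\mathcal R=\{(x,y,z)\in\{0,1\}^n\times\mathbb R_+^{n+1}:\ y_i+z\ge d_ix_i,\ i\in[1,n]\}.$$

Equivalently, RP minimizes

$$hz+\sum_{i=1}^n\big(a_i+b_i(d_i-z)^+\big)x_i \tag{1}$$

over $x\in\mathcal F$ and $z\ge0$. For each $x$, the minimum over $z$ is attained at $0$ or at some $d_i$. The cost of $x_i$ is certain if $b_id_i=0$. The *cardinality budget* of [3] is the case $b=\mathbf 1$ with integral $h$.

### 1.2. Motivation and outline

Three descriptions of $\mathrm{conv}(\mathcal R)$ appear in [1]. Formulation RP1 is a disjunction [2] over the values of $z$, with about $n^2$ additional variables. RP2 has no additional variables and up to $2^n+O(n)$ inequalities. RP3 has $n+2$ additional variables and $O(n^2)$ inequalities.

A fourth formulation, RP4, puts the nominal constraints inside the disjunction and has $(n+1)(n+2)$ variables. Its LP relaxation solves RP whenever the nominal relaxation is integral. However, in the experiments of [1] its better bound does not make up for its size.

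This raises two questions. Can most of the additional variables of RP3 be traded for a moderate number of inequalities? Can RP4 be compressed, as RP3 compresses RP1? We answer both in the negative.

In Section 2 we show that, for distinct positive deviations, a description of $\mathrm{conv}(\mathcal R)$ with at most $2^{n^{1-\epsilon}}$ inequalities has $\Omega(n)$ additional variables. Section 3 prepares an auxiliary point set. In Section 4 we embed it in the optimal solutions of robust problems and prove the worst-case bound $(1-o(1))n^2$ for weighted budgets. We also prove $n^{2-\epsilon}$ for cardinality budgets. In Section 5 we prove $n^{2-\epsilon}$ for shortest paths with weighted budgets. The bounds of Sections 4 and 5 allow $2^{n^{\delta/\ln\ln n}}$ inequalities, and the LP may depend on all data except $a$. Section 6 concludes.

The closest earlier result is that of [7]: a polynomial-size description of the convex hull of two polytopes may need a number of additional variables linear in the dimension. Its proof shows that $f$ facets and $m$ inequalities force $\Omega(\log f/\log m)$ additional variables. For $\mathrm{conv}(\mathcal R)$ this yields only $\Omega(n/\log m)$. For polytopes in dimension $O(n)$ with polynomially bounded integer vertices, which have $2^{O(n\log n)}$ facets, it cannot yield a superlinear bound. We use linear independence in the extended space instead.

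### 1.3. Notation

We write $[i,j]$ for $\{i,\dots,j\}$ and put $M_\delta(n)=2^{n^{\delta/\ln\ln n}}$.

A *formulation* of a polyhedron $P\subseteq\mathbb R^k$ is a polyhedron $Q\subseteq\mathbb R^D$, given by $m$ inequalities and any number of equations, together with an affine map of $Q$ onto $P$. It has $D$ variables, of which $D-k$ are *additional*. For $v\in P$ we fix a preimage $\hat v\in Q$, and we regard affine functions on $\mathbb R^k$ as functions on $\mathbb R^D$.

The *generators* of $Q$ are its $m$ slack functions and the constant $1$. By Farkas' lemma, as in [14], an affine function $s$ that is nonnegative on $P$ satisfies

$$s=\sum_g\mu_g\,g\quad\text{on }Q,\qquad \mu\ge0, \tag{2}$$

where $g$ ranges over the generators.

A *tight LP* for $(\mathcal F,b,d,h)$ is a program $\min\{a'x(\omega)+\eta(\omega):\omega\in Q\}$ that has the optimal value of RP for every $a\in\mathbb R^n$. Here $x(\cdot)$ and $\eta(\cdot)$ are affine, and they and $Q$ are independent of $a$. If the nominal relaxation is integral, the relaxation of RP4 is a tight LP [1, Theorem 4].

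## 2. Formulations of conv($\mathcal R$)

In this section $0=d_0<d_1<\dots<d_n$. For $T=\{i_1<\dots<i_t\}\subseteq[1,n]$ and $i_0=0$, the function

$$s_T=z+\sum_{i\in T}y_i-\sum_{j=1}^t(d_{i_j}-d_{i_{j-1}})x_{i_j}$$

is nonnegative on $\mathcal R$ [1, Theorem 1]. We view $T$ as the path $0,i_1,\dots,i_t$.

Let $P(k,S)\in\mathcal R$ be the point with $z=d_k$, with $x$ the incidence vector of $S$, and with $y_j=(d_j-d_k)^+x_j$. If $i_t\ge k$, telescoping shows that $s_T(P(k,S))$ is the sum over the arcs $(i,j)$ of $T$ of

$$\begin{cases}(d_i-d_k)^+&\text{if }j\in S,\\ \min\{d_j,d_k\}-\min\{d_i,d_k\}&\text{if }j\notin S.\end{cases}\tag{3}$$

This term vanishes exactly when $j\in S$ and $i\le k$, or $j\notin S$ and $i\ge k$.

### 2.1. A bound from paths

Call a directed graph on $[0,n]$ *admissible* if, for some $n_0<n$, the following conditions hold.

1. The set of predecessors of each $j\ge1$ is $\{\pi_j\}$ or $\{\pi_j,\pi_j+1\}$, and it lies in $[0,\min\{j-1,n_0\}]$. Node $0$ has no predecessor.
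2. From every node one can reach an *exit*, that is, a node greater than $n_0$.

A *route* is a path from $0$ to an exit. The next theorem says that an additional variable, whatever it represents, is worth at most one node of such a graph.

**Theorem 1.** *Let $G$ be admissible, and consider a formulation of $\mathrm{conv}(\mathcal R)$ with $q$ additional variables and $m$ inequalities. There is a set $Z\subseteq[1,n_0]$ with $|Z|\le q$ such that at most $m$ routes avoid $Z$.*

*Proof.* Let $A$ be the arc set, and let $n_1$ be the number of nodes with one predecessor, so that $|A|=2n-n_1$. Put $S_k=\{j\ge 1:\pi_j<k\}$. The *base points* are

- $P(k,S_k)$ for $k\in[0,n_0+1]$, and
- $P(\pi_j,S_{\pi_j}\cup\{j\})$ for each $j$ with one predecessor.

By (3), $s_T$ vanishes at all base points for every route $T$.

*Claim.* The $n_0+2+n_1$ base points are affinely independent.

It suffices to show linear independence of the vectors

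$$u_k=\frac{P(k+1,S_{k+1})-P(k,S_k)}{d_{k+1}-d_k},\quad k\in[0,n_0],$$

and $f_j=P(\pi_j,S_{\pi_j}\cup\{j\})-P(\pi_j,S_{\pi_j})$, for $j$ with one predecessor. Suppose that $\sum\gamma_ku_k+\sum\phi_jf_j=0$. The functional $y_j-(d_j-d_{\pi_j})x_j$ vanishes on every $f_i$. On $u_k$ it equals $-1$ if $\pi_j\le k<j$, and $0$ otherwise. Hence $\sum_{k=\pi_j}^{j-1}\gamma_k=0$ for $j\in[1,n_0+1]$, and $\gamma=0$ by induction on $j$. The $x$-coordinates then give $\phi=0$, proving the claim.

Next, each arc $e$ into a node $j$ has a point $v_e\in\mathcal R$ and a constant $c_e>0$ such that $s_T(v_e)=c_e$ for the routes through $e$, and $s_T(v_e)=0$ for all other routes. If $j$ has one predecessor, take $y_j=1$ and all other coordinates zero. Otherwise, by (3), take $P(\pi_j,S_{\pi_j}\cup\{j\})$ for $e=(\pi_j+1,j)$, and $P(\pi_j+1,S_{\pi_j+1}\setminus\{j\})$ for $e=(\pi_j,j)$.

Let $V$ be the space of affine functions on $\mathbb R^{2n+1+q}$ that vanish at the preimages of the base points. By the claim,

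$$\dim V=(2n+2+q)-(n_0+2+n_1)=q+|A|-n_0.$$

For $g\in V$ define $\bar g\in\mathbb R^A$ by $\bar g_e=g(\hat v_e)/c_e$. Let $\partial g\in\mathbb R^{n_0}$ list the net outflows of $\bar g$ at the nodes $1,\dots,n_0$.

For a route $T$ we have $s_T\in V$, and $\bar s_T$ is the incidence vector of its arcs. Every arc lies on a route, so these vectors span all flows conserved at $1,\dots,n_0$. Thus $\dim\ker\partial\ge|A|-n_0$, and $\dim\partial V\le q$. Choose a set $Z$ of at most $q$ coordinates such that the only vector of $\partial V$ vanishing on $Z$ is zero.

Let $T$ be a route avoiding $Z$, and write $s_T$ as in (2). A generator $g$ with $\mu_g>0$ vanishes at every point of $Q$ where $s_T$ does. So $g$ is not the constant $1$, it lies in $V$, and $\bar g$ is supported on $T$. Then $\partial g$ vanishes on $Z$, and hence everywhere. Therefore $\bar g$ is constant along $T$. For at least one such $g$ the constant is positive, and this inequality determines $T$. □

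### 2.2. A linear number of additional variables

We use the following result of Schnitger [12]. For every $\epsilon\in(0,1)$ there are constants $\Delta$ and $\gamma_0>0$ such that, for all large $\bar n$, some acyclic graph with at most $\bar n$ nodes and in-degrees at most $\Delta$ keeps a path with at least $\bar n^{1-\epsilon}$ nodes whenever at most $\gamma_0\bar n$ arcs are deleted.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a $\gamma>0$ such that the following holds for all large $n$ and all distinct positive $d_1,\dots,d_n$. Every formulation of $\mathrm{conv}(\mathcal R)$ with at most $2^{n^{1-\epsilon}}$ inequalities has at least $\gamma n$ additional variables.*

*Proof.* Take Schnitger's graph for $\epsilon/2$ and $\bar n=\lfloor n/(2\Delta+4)\rfloor$. In topological order, replace each node $v$ by consecutively numbered nodes $v_0,\dots,v_{2\Delta+2}$. The predecessor of $v_0$ is $0$. For $l\in[1,\Delta+1]$:

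- the predecessors of $v_{2l}$ are $v_{2l-2}$ and $v_{2l-1}$;
- the predecessor of $v_{2l-1}$ is $u_{2\Delta+2}$ if $v$ has an $l$th predecessor $u$, and is $v_{2l-2}$ otherwise.

Attach an exit to each $v_{2\Delta+2}$, and make all unused numbers in $[1,n]$ exits attached to $0$. The resulting graph is admissible, and it has two paths from $v_{2\Delta}$ to $v_{2\Delta+2}$ for every $v$.

Suppose that $q\le\gamma_0\bar n/\Delta$, and let $Z$ be given by Theorem 1. In Schnitger's graph, delete the arcs entering each node whose replacement meets $Z$. A path with at least $\bar n^{1-\epsilon/2}$ nodes remains, and only its first node can have a replacement meeting $Z$. Dropping that node, we obtain at least $2^{\bar n^{1-\epsilon/2}-1}>2^{n^{1-\epsilon}}$ routes avoiding $Z$, a contradiction. □

Thus the number of additional variables in RP3 is optimal up to a constant factor.

## 3. An auxiliary point set

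We need $N$ points of small dimension whose preimages are nearly all affinely independent in any formulation of moderate size.

We use the theorem of Park and Pham [11, Theorem 1.1] in the following form. Let $w\ge2$, and let $\mathcal G$ be a family of subsets of a finite set, each of size at most $w$. Say that $\mathcal U$ *covers* $\mathcal G$ if every member of $\mathcal G$ contains a member of $\mathcal U$. Suppose that every cover has $\sum_{U\in\mathcal U}\kappa^{|U|}>1/2$. Then a random set that includes each element independently with probability $\min\{1,C_0\kappa\log w\}$ contains a member of $\mathcal G$ with probability at least $1/2$. Here $C_0$ is an absolute constant.

Fix an even constant $c\ge2$. For an index set $E$ of large size $N$, put

$$\ell=\lceil2^{c+3}\ln\ln N\rceil,\qquad t=\lceil N^{32/(c\ell)}\rceil,\qquad w=\lfloor\sqrt t\rfloor-1.$$

Consider words $W_e\in\mathbb Z_t^{c\ell}$, $e\in E$. In a list of words, an entry is a *repeat* if an earlier word has the same symbol in the same position. Call the family *expanding* if every list of $k\le w+1$ words with distinct indices has at most $c\ell k/8$ repeats.

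If the words are uniform and $(w+1)$-wise independent, the family is expanding with positive probability. Indeed, given the earlier entries of a list, an entry is a repeat with probability at most $k/t\le t^{-1/2}$. So the probability of failure is at most

$$\sum_{k\ge1}N^k\,2^{c\ell k}\,t^{-c\ell k/16}\le\sum_{k\ge1}\big(2t^{-1/32}\big)^{c\ell k}<1. \tag{4}$$

Divide the positions into $\ell$ blocks of size $c$. Let $\mathcal J$ consist of the sets with exactly two positions in each block. Define a 0–1 point $v_e$ with one coordinate for each pair $(J,\omega)\in\mathcal J\times\mathbb Z_t^{2\ell}$, equal to $1$ exactly when $W_e|_J=\omega$. The set $H=\{v_e:e\in E\}$ lies in dimension

$$n_H\le(ct)^{2\ell}=N^{64/c+o(1)}. \tag{5}$$

The valid inequalities used below are built from squares of linear forms, as in [8].

**Lemma 1.** *There is a $\delta>0$, depending only on $c$, such that for every expanding family, a formulation of $\mathrm{conv}(H)$ with at most $M_\delta(N)$ inequalities has at least $(1-o(1))N$ variables.*

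*Proof.* Choose $\delta$ so that $M_\delta(N)\le2^w$ for large $N$, and put $\kappa=(\ln N)^{-4}$.

Fix $e\in E$. Give each pair of a position $j$ and a symbol $u$ a sign $\sigma(j,u)$. The signs $\sigma(j,W_e(j))$ are $+1$, and the others are independent and uniform. The quantity

$$\prod_{\text{blocks }\beta}\Big(\sum_{j\in\beta}\sigma(j,W_f(j))\Big)^2$$

is a sum, over $J\in\mathcal J$, of functions of $W_f|_J$. It therefore equals $s(v_f)$ for a random linear function $s$, which is nonnegative on $H$ and positive at $v_e$.

*Claim.* If $U\subseteq E\setminus\{e\}$ and $|U|\le w$, then $\Pr[s(v_f)>0\text{ for all }f\in U]\le\kappa^{|U|}$.

Assume that $U\neq\emptyset$, and list $W_e$ followed by the words of $U$. There are at most $c\ell(|U|+1)/8\le c\ell|U|/4$ repeats. So at least $\ell|U|/2$ blocks of the words of $U$ contain at most $c/2$ repeats. Reveal the signs block by block along the list. In each of these blocks at most $c/2$ signs are already known, so its sum vanishes with conditional probability at least $2^{-c}$. The claim follows from $(1-2^{-c})^{\ell/2}\le\kappa$.

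For a generator $g$, let $E_g=\{f:g(\hat v_f)>0\}$, and put

$$\mathcal G_e=\{E_g\setminus\{e\}:\ e\in E_g,\ |E_g|\le w+1\}.$$

By (2), for each $s$ there is a generator $g$ such that $e\in E_g$ and $s(v_f)>0$ for all $f\in E_g$. By the claim, the probability that a generator with $|E_g|>w+1$ has this property is at most $(2^w+1)\kappa^w<1/2$. So with probability greater than $1/2$, $s$ is positive throughout a member of $\mathcal G_e$.

Sets of size greater than $w$ can be dropped from a cover of $\mathcal G_e$. The claim and a union bound thus give $\sum_{U\in\mathcal U}\kappa^{|U|}>1/2$ for every cover $\mathcal U$.

Let $k=\lceil\ln N\rceil$, and let $X$ include each element of $E$ independently with probability $p=kC_0\kappa\log w=o(1)$. Applying the Park–Pham theorem to $k$ independent samples shows that $X$ contains a member of $\mathcal G_e$ with probability at least $1-2^{-k}$. Call $e$ *good* if this happens and $e\notin X$. For some $X$, at least $(1-p-2^{-k})N$ indices are good.

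Each good $e$ has a generator that is positive at $\hat v_e$ and zero at $\hat v_f$ for every other good $f$, since $f\notin X$. Hence the points $\hat v_e$ with $e$ good are affinely independent. □

## 4. Incorporating the nominal problem

Lemma 1 is transferred to robust problems through their optimal solutions.

**Lemma 2.** *Suppose that, for some $a$, a linear map takes the set of optimal $x$ of RP onto $H$. Then every tight LP gives a formulation of $\mathrm{conv}(H)$ with the same numbers of variables and inequalities.*

*Proof.* Let $u\in\mathbb R^n$. For small $\theta>0$, replacing $a$ by $a+\theta u$ changes the optimal value by $\theta$ times the minimum of $u'x$ over the optimal solutions. This holds both for RP and for the LP, whose values agree. Hence $x(\cdot)$ maps the optimal face of the LP onto the convex hull of the optimal $x$ of RP. That face is obtained by adding one equation. □

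The difficulty is to make $H$ appear among the optimal solutions while the nominal polytope keeps a small description in its own variables. We do so by letting $z$ synchronize many choices that the nominal problem leaves independent.

### 4.1. Selecting a path

Let $K\ge2$. A *selector* is an acyclic network with a source, a sink and arc lengths $\alpha_e+\gamma_e(K-1-z)$, where $\alpha_e$ and $\gamma_e\ge0$ are integers. We require that, for each $k\in[0,K-1]$, there is a unique shortest path $p_k$ at $z=k$, and that these paths are distinct.

Let $\psi(p,z)$ be the length of a path $p$, and let $\phi(z)=\min_p\psi(p,z)$. Define

$$h_0=\phi(K-1)-\phi(K),\qquad \beta_i=2\phi(i)-\phi(i-1)-\phi(i+1),$$

$$\tau(z)=h_0z+\sum_{i=0}^{K-1}\beta_i(i-z)^+.$$

Concavity of $\phi$ gives $\beta_i\ge0$. Since $\gamma(p_k)$ increases strictly with $k$, we have $h_0\ge\gamma(p_{K-1})>0$. Taking differences shows that $\tau+\phi$ equals a constant $C$ on $[0,K-1]$. Therefore, for $k\in[0,K-1]$,

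$$\tau(k)+\psi(p,k)\ge C,\quad\text{with equality if and only if }p=p_k. \tag{6}$$

The next lemma is a version of the threefold recursion of Carstensen [6] and of Mulmuley and Shah [10]. We prove it because we need the path to display the digits of $k$.

**Lemma 3.** *Fix $r\ge1$. For $B\ge2$ and $K=B^r$ there is a layered selector with $O(B^2)$ arcs and data bounded by a polynomial in $K$. For each $j\in[1,r]$, it has a layer of labelled arcs in which $p_k$ carries the $j$th base-$B$ digit $k_j$ of $k$.*

*Proof.* Let $Y_1$ be the empty string, and let $Y_{j+1}=Y_j\,(+j)\,Y_j\,(-j)\,Y_j$. The letter $\pm j$ has *type* $j$ and sign $\pm1$.

The network has one layer for each letter $l$ of $Y_{r+1}$, whose sign we denote by $\sigma_l$. Its nodes are the pairs $(l,\rho)$ of integers with $|\rho|\le lB$. For each digit $\pi\in[0,B-1]$, an arc labelled $\pi$ joins $(l-1,\rho)$ to $(l,\rho+\sigma_l\pi)$. The source is $(0,0)$, and the nodes of the last layer are joined to the sink. A path is thus a sequence of digits $\pi_l$, with signed partial sums $\rho_l$. Any sum of functions of the pairs $(\rho_{l-1},\pi_l)$ can be realized by arc lengths.

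Put $D_j=B^{r-j}$. For a copy $Y$ of $Y_j$, let $l(i)$ be its first letter of type $i$, and define

$$\theta_Y=\sum_{i<j}D_i\,\rho_{l(i)-1}\,\pi_{l(i)}.$$

A letter $l$ of type $j$ stands between two copies $Y$ and $Y'$ of $Y_j$, in this order. Assign to it the cost

$$c_l=D_j\pi_l^2+(D_j-1-2z)\pi_l+2\sigma_l(\theta_{Y'}-\theta_Y).$$

Let $z=k$, and suppose that every letter of type $i<j$ carries the digit $k_i$. Then every copy of $Y_i$ with $i\le j$ leaves $\rho$ unchanged. Since $Y_j$ begins with $Y_i(+i)$ for each $i<j$, we get $\sigma_l(\theta_{Y'}-\theta_Y)=\pi_l\sum_{i<j}D_ik_i$. Up to a constant independent of the path,

$$c_l=D_j(\pi_l-k_j)^2+\Big(D_j-1-2\sum_{i>j}D_ik_i\Big)(\pi_l-k_j).$$

The second coefficient has absolute value less than $D_j$. So $\pi_l=k_j$ is the unique minimizer, by a margin of at least $1$.

Let $C_j$ be the sum of the $c_l$ of type $j$. By induction on $j$, the path on which all digits are correct is the unique lexicographic minimizer of $(C_1,\dots,C_r)$. These are integers of size $O(BK)$. The length $\sum_jM^{r-j}C_j$, for a suitable $M=O(BK)$, therefore has the same unique minimizer. Its coefficient of $z$ is nonpositive on every arc. □

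### 4.2. An integral nominal polytope

Fix a selector and any table of points $v^{k,i}\in\{0,1\}^{n_H}$, where $k\in[0,K-1]$ and $i\in[0,I-1]$. Let $O_k$ be the set of arcs that are not on $p_k$ but have their tail on $p_k$. Every path other than $p_k$ uses an arc of $O_k$.

Let $\mathcal P$ be the polytope of all $(\nu,u,f,g)$ such that $\nu\in\mathbb R^I_+$, $\mathbf 1'\nu=1$, and, for each $j\in[1,n_H]$, the vectors $f^j$ and $g^j$ are unit source–sink flows in the selector, $0\le u_j\le1$, and

$$\Big|u_j-\sum_iv_j^{k,i}\nu_i\Big|\le f^j(O_k)+g^j(O_k),\qquad k\in[0,K-1]. \tag{7}$$

At a 0–1 point with $\nu_i=1$, constraints (7) say precisely that $u_j=v_j^{k,i}$ whenever $f^j=g^j=p_k$.

**Lemma 4.** *The polytope $\mathcal P$ is integral.*

*Proof.* We write a given point of $\mathcal P$ as the mean of a random 0–1 point of $\mathcal P$. It suffices to treat one $j$. Afterwards we can draw $i$ according to $\nu$, and draw the variables for the different $j$ independently given $i$. So we drop the index $j$, and put $\theta_k=1-f(O_k)-g(O_k)$.

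*Step 1. For each $k$, the flow $f$ has a path decomposition with weight at most $(1-f(O_k))^+$ on $p_k$.* Take a decomposition with the least weight on $p_k$, and suppose that this weight is positive. If some path in it used two arcs of $O_k$, we could exchange its final part with that of $p_k$ at the tail of the second arc. Both new paths would differ from $p_k$, contradicting minimality. So every other path uses exactly one arc of $O_k$, and the weight of $p_k$ is $1-f(O_k)$. The same holds for $g$.

*Step 2. The flows $f,g$ have decompositions $\mu,\mu'$ with $\mu(p_k)+\mu'(p_k)\le1+\theta_k^+$ for all $k$.* Start from any two decompositions. If the inequality fails for some $k$, move towards the decompositions of Step 1 for that $k$, which satisfy it, until equality holds. The total weight is $2$, so every other path then has combined weight at most $1$.

*Step 3.* Couple random paths $p\sim\mu$ and $p'\sim\mu'$ so that $\Pr[p=p']$ is least. If no event $\{p=p'=p_k\}$ has positive probability, choose $i$ and the bit $u$ independently of the paths, and we are done.

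Otherwise, let $\theta=\Pr[p=p'=p_k]>0$. Every outcome has $p=p_k$ or $p'=p_k$, since otherwise exchanging partners would reduce $\Pr[p=p']$. Hence $k$ is unique, and $\theta=\mu(p_k)+\mu'(p_k)-1\le\theta_k$.

We can couple $i\sim\nu$ with a bit of mean $u$ so that the bit equals $v^{k,i}$ with probability $1-|u-\sum_iv^{k,i}\nu_i|$. By (7), this probability is at least $\theta$. Join the two couplings so that the event $\{p=p'=p_k\}$ lies inside the event of agreement. Every outcome then satisfies (7). □

### 4.3. Weighted budgets

**Theorem 3.** *There is a $\delta>0$ such that, for all large $n$, there are a set $\mathcal F\subseteq\{0,1\}^n$ and polynomially bounded integers $b,d,h$ with the following properties.*

1. *The polytope $\mathrm{conv}(\mathcal F)$ is described in $\mathbb R^n$ by $O(n^{5/4})$ constraints with coefficients in $\{0,\pm1\}$.*
2. *Every tight LP for $(\mathcal F,b,d,h)$ with at most $M_\delta(n)$ inequalities has at least $(1-o(1))n^2$ variables.*

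*Proof.* Use Lemma 3 with $r=4$, so that $K=B^4$. Put $I=K-B$ and $N=I^2$. Take $H$ from Section 3 with $c=1024$. By (5), $n_H\le B$ for large $B$. We start from $\mathcal P$, with a table of points of $H$ to be fixed below. It has $L=2n_H$ flows. Set $h=BLh_0$, and define the variables and their data $(a,b,d)$ as follows.

- Each $u_j$ has data $(0,0,0)$.
- Arc $e$ of each flow has data $(B\alpha_e,B\gamma_e,K-1)$.
- For $i\in[0,K-1]$, a variable $\bar\nu_i$ has data $(0,BL\beta_i,i)$. For $i<I$ it replaces $\nu_i$ through $\bar\nu_i=1-\nu_i$. For $i\ge I$ it is fixed to $1$.
- For each multiple $\lambda$ of $B$ in $[0,I]$, there is a group of $O(\log K)$ bits with data $(0,2^s,\lambda)$, $s=0,1,\dots$

The bits are determined by $\nu$. Suppose that $\nu_i=1$, where $i=\lambda+\theta$ with $0\le\theta<B$. Then group $\lambda$ holds the binary expansion of $L\beta_i(B-\theta)$, group $\lambda+B$ holds that of $L\beta_i\theta$, and all other bits are zero. Each bit is thus a sum of some of the $\nu_i$, and we add this equation.

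By Lemma 4, the resulting polytope is integral. Let $\mathcal F$ be its set of 0–1 points. There are $K+O(B^3\log B)$ variables and $O(BK)$ constraints.

All deviations are integers in $[0,K-1]$, so it suffices to evaluate (1) at $z=k\in[0,K-1]$. For a solution with $\nu_i=1$ and paths $p^1,\dots,p^L$, its value is

$$B\sum_{l=1}^L\big(\tau(k)+\psi(p^l,k)\big)+L\beta_i\chi_i(k), \tag{8}$$

where

$$\chi_i(k)=(B-\theta)(\lambda-k)^++\theta(\lambda+B-k)^+-B(i-k)^+.$$

By convexity, $\chi_i(k)\ge0$. Moreover, $\chi_i(k)=0$ unless $\lambda<k<\lambda+B$.

By (6) and (8), the optimal value is $BLC$. A solution is optimal exactly when all its paths equal one $p_k$ with $\beta_i\chi_i(k)=0$, and then (7) gives $u=v^{k,i}$. At least $I(K-B)=N$ pairs $(k,i)$ satisfy $\beta_i\chi_i(k)=0$, and they do not depend on the table. Choose the table so that every point of $H$ occurs at one of these pairs. The $u$-parts of the optimal solutions then form exactly $H$.

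Given $n$, take the largest $B$ for which there are at most $n$ variables, and pad with variables fixed to zero. Then $N=(1-o(1))n^2$, and Lemmas 1 and 2 complete the proof. □

The relaxation of RP4 has polynomial size on these instances, so its number of variables is optimal up to a factor $1+o(1)$. For cardinality budgets, about half of the values of $z$ can be omitted [9]. Theorem 3 excludes any constant-factor saving in variables for weighted budgets.

### 4.4. Cardinality budgets

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $n$. There are a set $\mathcal F\subseteq\{0,1\}^n$, whose convex hull is described in $\mathbb R^n$ by $O(n)$ constraints, and integers $d,h$ such that every tight LP for $(\mathcal F,\mathbf 1,d,h)$ with at most $M_\delta(n)$ inequalities has at least $n^{2-\epsilon}$ variables.*

*Proof.* As the selector, take a directed path on the nodes $0,\dots,K-1$, with source $0$, in which arc $(j-1,j)$ has length $2j-1-2z$. Join every node to the sink by an arc of length zero. The path leaving at node $k$ has length $k^2-2kz$. So this is a selector, with $\gamma_e\le2$ and $\beta_i\le2$.

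Let $I=K$ and $N=K^2$, and let the table list $H$. In $\mathcal P$, give the arcs of the $L=2n_H$ flows the data $(\alpha_e,\gamma_e,K-1)$, and give $u$ and $\nu$ zero data. Add variables fixed to $1$ with data $(0,L\beta_i,i)$, $i\in[0,K-1]$, and set $h=Lh_0$. By (6) and (7), the $u$-parts of the optimal solutions form $H$.

Replace each variable of weight $b_i\ge1$ by $b_i$ equal variables of weight $1$ and deviation $d_i$, one of which carries the cost $a_i$. Give each variable of weight zero the weight $1$ and the deviation $0$. This preserves (1) and integrality. There are now $O(n_HK)\le K^{1+128/c+o(1)}$ variables and constraints.

Choose $c>512/\epsilon$ and $K=\lfloor n^{1/(1+\epsilon/4)}\rfloor$, and pad to $n$ variables. Lemmas 1 and 2 give the lower bound $(1-o(1))K^2\ge n^{2-\epsilon}$. □

## 5. Robust shortest paths

The nominal problems of Section 4 are built for the purpose. We now prove a nearly quadratic bound for the shortest path problem, one of the applications of RP4 named in [1]. A small network cannot store an arbitrary table, so we let it compute the words $W_e$. We obtain limited independence by summing random tables, a standard device in hashing [13].

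**Theorem 5.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $n$. There are an acyclic network with $n$ arcs and polynomially bounded integers $b,d,h$ such that, with $\mathcal F$ the set of source–sink paths, every tight LP with at most $M_\delta(n)$ inequalities has at least $n^{2-\epsilon}$ variables.*

*Proof.* Choose $r$ and an even $c$ with $2/r+128/c<\epsilon/4$. Let $K=B^r$, $E=[0,K-1]^2$ and $N=K^2$, and take $\ell,t,w,\mathcal J$ as in Section 3.

*The words.* Consider maps $\lambda:E\to\mathbb Z_t$ of the form

$$\lambda(i,k)=\lambda_0(i)+\sum_{j=1}^r\lambda_j(k_j).$$

If the tables $\lambda_j$ are uniformly random, two distinct indices collide with probability $1/t$. So $\lambda$ is injective on a given set of $w+1\le\sqrt t$ indices with probability at least $1/2$. By a union bound, there are such maps $\lambda^1,\dots,\lambda^A$, with $A=\lceil(w+1)\log_2N\rceil+1$, such that on every set of $w+1$ indices one of them is injective. Fix these maps and put

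$$W_e=\sum_{s=1}^Ag_s(\lambda^s(e)),$$

where the $g_s:\mathbb Z_t\to\mathbb Z_t^{c\ell}$ are independent uniformly random functions. The words are uniform and $(w+1)$-wise independent. By (4), we can fix the $g_s$ so that the family is expanding. Let $H$ be the associated point set.

*The network.* Place $L=A|\mathcal J|$ copies of the selector of Lemma 3 in series. Index them by pairs $(J,s)$, with the copies for each $J$ consecutive. Replicate every node once for each memory state

$$(i,\lambda,\omega)\in[0,K-1]\times\mathbb Z_t\times\mathbb Z_t^{2\ell}.$$

An initial arc chooses $i$ and sets $\omega=0$. From then on, the arcs update the memory deterministically:

1. On entering copy $(J,s)$, set $\lambda=\lambda^s_0(i)$.
2. In the layer that displays digit $j$, add $\lambda_j^s(\pi)$ to $\lambda$, where $\pi$ is the label of the arc.
3. On leaving the copy, add $g_s(\lambda)|_J$ to $\omega$.
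4. After the last copy for $J$, traverse an arc marked $(J,\omega)$ and reset $\omega$ to zero.

Join all final nodes to the sink. Before the initial arcs, put a chain of $K$ arcs with data $(0,L\beta_j,j)$, $j\in[0,K-1]$. Each replica of a selector arc $e$ has data $(\alpha_e,\gamma_e,K-1)$, all other arcs have zero data, and $h=Lh_0$.

A source–sink path corresponds to a tuple $(i,p^1,\dots,p^L)$. At $z=k$, the value of (1) is $\sum_l(\tau(k)+\psi(p^l,k))$. By (6), the optimal paths are exactly the tuples $(i,p_k,\dots,p_k)$. Such a path traverses the marks $(J,W_{(i,k)}|_J)$, $J\in\mathcal J$. Summing the arc variables with each mark is therefore a linear map of the optimal paths onto $H$.

*The size.* Since $t$ and $A$ are $K^{o(1)}$, the number of arcs is

$$O\big(K\,t^{2\ell+1}LB^2\big)\le K^{1+2/r+128/c+o(1)}.$$

Take $B=\lfloor n^{1/(r+r\epsilon/4)}\rfloor$, and lengthen the initial chain with arcs of zero data until there are $n$ arcs. Lemmas 1 and 2 give the lower bound $(1-o(1))K^2\ge n^{2-\epsilon}$. □

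The same exponent holds for bipartite perfect matching, with size measured by the number of edges. Split each inner node of the network into a tail copy and a head copy, joined by an edge with zero data. As the network is acyclic, the perfect matchings of the resulting graph correspond to the source–sink paths, and there are at most $3n$ edges.

## 6. Conclusion

The variables of the strong formulations in [1] cannot be traded away for a polynomial, or even quasi-polynomial, number of inequalities. For distinct positive deviations, RP3 has the optimal number of additional variables for $\mathrm{conv}(\mathcal R)$ up to a constant factor. In the worst case over nominal problems and weighted budgets, RP4 has the optimal number of variables up to a factor $1+o(1)$.

Several questions remain. We do not know the best constant in Theorem 2, or how far the limit $M_\delta(n)$ in Theorems 3–5 can be raised. The instances in those theorems are obtained by random choices. Finally, our bounds do not cover shortest paths under a cardinality budget, or robust spanning trees.

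## References

1. Atamtürk, A.: Strong formulations of robust mixed 0–1 programming. Mathematical Programming **108**, 235–250 (2006)
2. Balas, E.: Disjunctive programming. Annals of Discrete Mathematics **5**, 3–51 (1979)
3. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98**, 49–71 (2003)
4. Büsing, C., Gersing, T., Koster, A.M.C.A.: A branch and bound algorithm for robust binary optimization with budget uncertainty. Mathematical Programming Computation **15**, 269–326 (2023)
5. Büsing, C., Gersing, T., Koster, A.M.C.A.: Recycling valid inequalities for robust combinatorial optimization with budget uncertainty. Preprint, Optimization Online, 2023
6. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan, 1983
7. Conforti, M., Di Summa, M., Faenza, Y.: Balas formulation for the union of polytopes is optimal. Mathematical Programming **180**, 311–326 (2020). arXiv:1711.00891
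8. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM **62**, 17:1–17:23 (2015)
9. Lee, T., Kwon, C.: A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. 4OR **12**, 373–378 (2014)
10. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. Journal of Computer and System Sciences **63**, 253–267 (2001)
11. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. Journal of the American Mathematical Society **37**, 235–243 (2024). arXiv:2203.17207
12. Schnitger, G.: On depth-reduction and grates. In Proceedings of the 24th IEEE Symposium on Foundations of Computer Science, pages 323–328, 1983
13. Siegel, A.: On universal classes of extremely random constant-time hash functions. SIAM Journal on Computing **33**, 505–543 (2004)
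14. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43**, 441–466 (1991)
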